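# ORDERING POISSON–KINGMAN PRIORS BY REFINEMENT UNDER LOG–CONVEXITY

Claude

*Autonomous unpublished manuscript*

*Abstract:* We ask when the atoms of one discrete nonparametric prior can be obtained by splitting those of another. Let $\rho_1,\rho_2$ be positive continuous Lévy densities of infinite mass, mildly regular at the origin, and let $v\rho_i(v)$ be log–convex for at least one $i$. We prove that, conditionally on the total mass, the prior based on $\theta\rho_2$ refines the one based on $\theta\rho_1$, for all $\theta$ and all values of the mass, if and only if $\rho_2/\rho_1$ is submultiplicative. We also prove that log–convexity of $v\rho(v)$ is necessary and sufficient for the stick–breaking points of all Poisson–Kingman models based on multiples of $\rho$ to be positively associated. Two consequences concern normalized random measures without Gibbs structure. If the Lévy density is a Lipschitz multiple of a generalized gamma one, the prior lies between two Gibbs–type priors and differs from a third by finitely many mergers and splits. If $v\rho(v)$ is log–convex, splitting an observed cluster strictly increases the probability of a new value, unless the prior is the Dirichlet process.

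*Key words and phrases:* Bayesian nonparametrics, FKG inequality, fragmentation, Gibbs–type priors, normalized random measures with independent increments, Poisson–Kingman models, stick–breaking.

## 1. Introduction

Three of the main families of priors that extend the Dirichlet process of Ferguson (1973) are normalized random measures with independent increments, or NRMIs (Regazzini, Lijoi and Prünster (2003)), Poisson–Kingman, or PK, models (Pitman (2003)), and Gibbs–type priors (Gnedin and Pitman (2005)). The choice among them is largely a choice of clustering behaviour. For Gibbs–type priors this behaviour is transparent, since a partition of $n$ observations into $k$ clusters of sizes $n_1,\dots,n_k$ has probability

$$V_{n,k}\prod_{j=1}^k(1-\sigma)_{n_j-1}.\tag{1.1}$$

Lijoi, Prünster and Walker (2008) identified the generalized gamma case as the only NRMI of this form with $\sigma\in(0,1)$. They also stressed that PK models are hard to handle, because the density of the total mass is rarely explicit. Outside (1.1) it is therefore difficult to tell which of two priors clusters more finely, or how the observed frequencies affect prediction; see De Blasi et al. (2015).

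The strongest sense in which one prior is finer than another is that its atoms arise by splitting the atoms of the other. For the Dirichlet process the stick–breaking points form a Poisson process (Ignatov (1982)), and Gnedin and Pitman (2007) obtain such a coupling by increasing its intensity. Aldous and Pitman (1998) construct one for the conditioned $1/2$–stable subordinator. Miermont and Schweinsberg (2003) show that no self–similar fragmentation does the same for other stable indices. Further couplings within the gamma and stable families are due to Pitman (1999), Dong, Goldschmidt and Martin (2006) and Ho, James and Lau (2021). Miermont (2001) treats a family of first passage subordinators, while Berestycki and Pitman (2007) and Goldschmidt, Martin and Spanò (2008) study finite partitions with a fixed number of blocks. These constructions rely on identities special to each family.

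In this paper we give a criterion that is read directly from the Lévy densities. All densities are assumed regular in the sense of Definition 1, and we call $\rho$ *attractive* if $v\rho(v)$ is log–convex. This class contains all generalized gamma convolutions. Our main result, Theorem 1, assumes that one of $\rho_1,\rho_2$ is attractive. It states that the conditioned PK models based on $\theta\rho_2$ refine those based on $\theta\rho_1$, for every $\theta$ and every common total mass, exactly when $r=\rho_2/\rho_1$ satisfies

$$r(x+y)\le r(x)\,r(y),\qquad x,y>0.\tag{1.2}$$

The same argument shows that all PK models with a given attractive density are states of a single fragmentation process. Theorem 2 characterizes attractive densities by a correlation inequality.

The proofs rest on viewing the size–biased stick–breaking points as a nearest–neighbour particle system, whose interaction does not involve the density of the total mass. For attractive densities the system is ferromagnetic, and the inequalities of Holley (1974) and of Fortuin, Kasteleyn and Ginibre (1971) apply. The link between log–convexity and association was found for renewal processes by Burton and Waymire (1986).

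Since only one of the two densities has to be attractive, priors outside this class can be compared with Gibbs–type priors. Theorem 3 does so when $v^{1+\sigma}\rho(v)$ has a finite positive limit at zero. Under a Hölder condition, it shows that a NRMI departs from Gibbs structure only through finitely many atoms. Theorem 4 shows that prediction under an attractive NRMI is monotone in the observed partition.

Section 2 introduces the models and the order. Section 3 contains the two characterizations, and Section 4 their consequences for NRMIs. Two approximation lemmas are proved in the Appendix.

## 2. Poisson–Kingman Models and Their Break Sets

For a Lévy density $\rho$ we write $\kappa(v)=v\rho(v)$.

**Definition 1.** The density $\rho$ is *regular* if it is continuous and strictly positive on $(0,\infty)$, $\int_0^1\rho=\infty$, $\int_1^\infty\rho<\infty$, and $\kappa$ has a nonincreasing integrable majorant on $(0,1]$. It is *attractive* if it is regular and $\log\kappa$ is convex.

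For an attractive density $\kappa$ is strictly decreasing, since otherwise it would be eventually nondecreasing and $\int_1^\infty\rho$ would diverge. Sums of attractive densities are attractive. So is every Lévy density with $\kappa$ completely monotone, that is, every generalized gamma convolution (Bondesson (1992)). The gamma, stable and generalized gamma densities are examples.

### 2.1. NRMIs and Poisson–Kingman models

Let $(J_i)$ be the points of a Poisson process with regular intensity $\rho$, and let $T=\sum_iJ_i$. Let $(Z_i)$ be independent draws from a non–atomic distribution $P_0$, independent of $(J_i)$. The homogeneous NRMI based on $\rho$ is $\tilde P=\sum_i(J_i/T)\delta_{Z_i}$. The model $\mathrm{PK}(\rho,\gamma)$ is obtained by conditioning on $T=t$ and integrating $t$ against a distribution $\gamma$ on $(0,\infty)$.

**Lemma 1.** *If $\rho$ is regular, $T$ has a density $f$ that is continuous and strictly positive on $(0,\infty)$, and*

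$$t f(t)=\int_0^t\kappa(t-s)f(s)\,\mathrm ds,\qquad t>0.\tag{2.1}$$

*If $f_\theta$ is the density corresponding to $\theta\rho$, then $f_\theta/\theta\to\rho$ as $\theta\to0$, locally uniformly on $(0,\infty)$.*

Remove the jumps one at a time in size–biased order, and let $T_j$ be the mass left after $j$ steps, with $T_0=T$. By Perman, Pitman and Yor (1992), $(T_j)$ is a Markov chain with transition density

$$q(s,r)=\frac{\kappa(s-r)f(r)}{s f(s)},\qquad 0<r<s.\tag{2.2}$$

We use the chain started at $t$ as the version of the conditional law given $T=t$. It decreases to zero almost surely for almost every $t$, and hence for every $t$ because $T_1$ has a density.

**Definition 2.** The *break set* of the model is $\Xi=\{0\}\cup\{T_j/T_0:\ j\ge0\}$. Its law given $T_0=t$ is denoted by $\mathcal L(\rho\,|\,t)$, and $\mathcal L(\rho,\gamma)=\int\mathcal L(\rho\,|\,t)\,\gamma(\mathrm dt)$.

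The gaps of $\Xi$, from right to left, are the stick–breaking weights of the prior. We regard $\Xi$ as an element of the space $\mathcal K$ of nonempty closed subsets of $[0,1]$, which is compact in the Hausdorff metric. Replacing $\rho(v)$ by $\mathrm e^{-\tau v}\rho(v)$ multiplies $f(t)$ by a constant times $\mathrm e^{-\tau t}$. It therefore leaves (2.2) and $\mathcal L(\rho\,|\,t)$ unchanged.

### 2.2. Gibbs–type priors

For $\sigma\in[0,1)$ and $a>0$, the density $\rho_{\sigma,a}(v)=a\,v^{-1-\sigma}\mathrm e^{-v}$ is attractive. Put

$$\mathcal G_\sigma(a,t)=\mathcal L(\rho_{\sigma,a}\,|\,t).$$

For $\sigma>0$ this is a $\sigma$–stable model conditioned on its total mass. For $\sigma=0$ it is the Dirichlet process with parameter $a$. Every mixture of these laws over $(a,t)$ has partition probabilities of the form (1.1); see Pitman (2003) and Gnedin and Pitman (2005).

### 2.3. The refinement order

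**Definition 3.** For two laws of break sets, $\mathcal L\preceq\mathcal L'$ if there are $\Xi\sim\mathcal L$ and $\Xi'\sim\mathcal L'$ with $\Xi\subseteq\Xi'$ almost surely. A law is *associated* if any two bounded Borel functions of the break set that increase under inclusion have nonnegative covariance.

By Strassen (1965), $\mathcal L\preceq\mathcal L'$ is equivalent to $\int F\,\mathrm d\mathcal L\le\int F\,\mathrm d\mathcal L'$ for all bounded increasing Borel $F$. The order is thus transitive and preserved by mixing.

It has two statistical implications. First, the partition of a sample is generated by dropping independent uniform points on $[0,1]$ and grouping those that share a gap. If the same points are used for $\Xi\subseteq\Xi'$, the second partition refines the first at every sample size.

Second, give the gaps of $\Xi'$ independent labels from $P_0$, and give each gap of $\Xi$ the label of a size–biased choice among its pieces. The resulting measures satisfy $\tilde P'=\mathbb E[\tilde P\,|\,\tilde P']$. Every integrable linear functional of the finer prior is then smaller in the convex order, a comparison obtained for Dirichlet processes by Letac and Piccioni (2018).

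## 3. Characterization of the Refinement Order

Define

$$c(x,y)=\frac{\kappa(x)\kappa(y)}{\kappa(x+y)},\qquad x,y>0.$$

If $\rho$ is attractive, $c$ is nonincreasing in each argument. By (2.2),

$$\frac{q(t,s)\,q(s,r)}{q(t,r)}=\frac{c(t-s,s-r)}{s},\qquad 0<r<s<t.\tag{3.1}$$

Thus $c$ is the weight for inserting a break point between two others, and $f$ has cancelled.

To use this fact we pass to a lattice. Fix $t>0$ and $N\ge2$. A set $A\subseteq\{1,\dots,N-1\}$ cuts $[0,N]$ into intervals, of lengths $d_1,\dots,d_\ell$ say. Define a probability on such sets by

$$\mu_N(A)\ \propto\ \prod_{i=1}^{\ell}\kappa\Big(\frac{t d_i}{N}\Big)\prod_{j\in A}\frac1j.\tag{3.2}$$

For the gamma density this is Feller's representation of the Ewens partition by independent Bernoulli variables.

**Lemma 2.** *If $\rho$ is regular and $A\sim\mu_N$, then $N^{-1}(A\cup\{0,N\})$ converges in distribution in $\mathcal K$ to $\mathcal L(\rho\,|\,t)$. Moreover, $t\mapsto\mathcal L(\rho\,|\,t)$ is weakly continuous.*

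We use the Holley and FKG inequalities in the following form (Georgii, Häggström and Maes (2001), Theorems 4.8 and 4.11). Let $\mu,\mu'$ be strictly positive probabilities on the subsets of a finite set, and suppose that

$$\frac{\mu(A\cup\{j\})}{\mu(A)}\le\frac{\mu'(A'\cup\{j\})}{\mu'(A')}\qquad\text{whenever }A\subseteq A',\ j\notin A'.\tag{3.3}$$

Then $\mu$ and $\mu'$ can be coupled so that the first set is contained in the second. If (3.3) holds with $\mu'=\mu$, increasing functions have nonnegative covariance under $\mu$.

**Proposition 1.** *Let $\rho_1,\rho_2$ be regular, with at least one attractive, and let $t_1,t_2>0$. If $c_1(t_1x,t_1y)\le c_2(t_2x,t_2y)$ for all $x,y>0$ with $x+y\le1$, then $\mathcal L(\rho_1\,|\,t_1)\preceq\mathcal L(\rho_2\,|\,t_2)$.*

**Proof.** Let $\mu_{N,i}$ be (3.2) for $(\rho_i,t_i)$, and put $C_i(a,b)=c_i(t_ia/N,t_ib/N)$. If $j\notin A$ has distances $a$ and $b$ from its two neighbours in $A\cup\{0,N\}$, then

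$$\frac{\mu_{N,i}(A\cup\{j\})}{\mu_{N,i}(A)}=\frac{C_i(a,b)}{j}.$$

For $A'\supseteq A$ the corresponding distances satisfy $a'\le a$ and $b'\le b$. If $\rho_2$ is attractive, $C_1(a,b)\le C_2(a,b)\le C_2(a',b')$. If $\rho_1$ is attractive, $C_1(a,b)\le C_1(a',b')\le C_2(a',b')$. In both cases (3.3) holds, so the lattice sets can be nested.

The space $\mathcal K^2$ is compact and inclusion is a closed relation. By Lemma 2, any weak limit point of the rescaled couplings is the required coupling. ∎

For the converse we let the intensity become small. Fix $0<\delta<t$, and let $q_\theta$ and $\mathbb P_\theta$ refer to the chain based on $\theta\rho$ and started at $t$. By Lemma 1, as $\theta\to0$,

$$q_\theta(s,r)=\theta\,\frac{c(r,s-r)}{r}\,(1+o(1))\qquad\text{uniformly for }\delta\le r<s\le t.\tag{3.4}$$

Since $\kappa$ is integrable at zero, $\int_\delta^s c(r,s-r)r^{-1}\mathrm dr$ is bounded for $s\in[\delta,t]$. Consequently

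$$\mathbb P_\theta[T_j\ge\delta]=O(\theta^j),\qquad j\ge1.\tag{3.5}$$

The main result follows.

**Theorem 1.** *Let $\rho_1,\rho_2$ be regular, with at least one attractive. The following are equivalent.*

(a) *The ratio $r=\rho_2/\rho_1$ satisfies (1.2).*

(b) *$\mathcal L(\theta\rho_1\,|\,t)\preceq\mathcal L(\theta\rho_2\,|\,t)$ for all $\theta,t>0$.*

(c) *For all $\theta,t>0$ and $n\ge1$, the partitions of $n$ observations generated by these two laws can be coupled so that the second refines the first.*

**Proof.** We have $c_2(x,y)/c_1(x,y)=r(x)r(y)/r(x+y)$, and multiplying a density by $\theta$ multiplies $c$ by $\theta$. Hence (a) implies (b) by Proposition 1. That (b) implies (c) was noted in Section 2.3.

Assume (c), and fix $\theta$ and $t$. By compactness of the space of partitions of $\mathbb N$, the two infinite partitions can be coupled so that the second refines the first. Each block of the first has a frequency at least equal to the sum of the frequencies of its sub–blocks. Both families of frequencies sum to one, so equality holds for every block.

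Let $\Sigma\subseteq[0,t]$ be the compact set of sums of subfamilies of $(T_{j-1}-T_j)_{j\ge1}$. Under the coupling, the set $\Sigma$ of the first model is contained in that of the second. For a closed interval $I\subset(0,t/2)$, the event $\{\Sigma\cap I\neq\emptyset\}$ is therefore at least as likely under the second model.

We evaluate its probability for an arbitrary regular density. The set $\Sigma$ contains $T_1$ and $t-T_1$. If $T_2<\delta$, every point of $\Sigma$ is within $\delta$ of one of $0$, $T_1$, $t-T_1$, $t$. Write $I'=I\cup(t-I)$, and let $I'_\delta$ be its $\delta$–neighbourhood. For small $\delta$, (3.5) gives

$$\mathbb P_\theta[T_1\in I']\le\mathbb P_\theta[\Sigma\cap I\ne\emptyset]\le\mathbb P_\theta[T_1\in I'_\delta]+O(\theta^2).$$

Applying (3.4) and then letting $\delta\to0$, we obtain

$$\lim_{\theta\to0}\frac{\mathbb P_\theta[\Sigma\cap I\ne\emptyset]}{\theta}=\int_I c(x,t-x)\Big(\frac1x+\frac1{t-x}\Big)\mathrm dx .$$

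This integral is thus no larger for $c_1$ than for $c_2$, whatever $I$ and $t$. By continuity and symmetry $c_1\le c_2$ everywhere, which is (a). ∎

Under the assumption of the theorem, then, if the partitions can be ordered by any couplings at all, they can be ordered by merging consecutive sticks.

**Remark.** Condition (1.2) alone is not sufficient. Let $\rho(v)=\varepsilon v^{-1}\mathrm e^{-v}+b(v)$, where $b\ge0$ is continuous, positive at $1/3$ and $1/2$, and supported within $0.01$ of these points. As $\varepsilon\to0$, the model $\mathcal L(\theta\rho\,|\,1)$ concentrates on two weights near $1/2$ or three weights near $1/3$, with odds for the latter proportional to $\theta$. For small $\varepsilon$, the probability that $\Sigma$ meets $[0.45,0.55]$ is then smaller at $\theta=2$ than at $\theta=1$. Yet $r\equiv2$ satisfies (1.2).

**Corollary 1.** *Let $\rho$ be attractive.*

(i) *In the order $\preceq$, the law $\mathcal L(\theta\rho\,|\,t)$ increases with $\theta$ and decreases with $t$.*

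(ii) *There is a process $(\Xi_t)_{t>0}$ with $\Xi_t\sim\mathcal L(\rho\,|\,t)$ and $\Xi_t\subseteq\Xi_s$ for all $s<t$. Evaluated at an independent time with law $\gamma$, it gives the break set of $\mathrm{PK}(\rho,\gamma)$.*

(iii) *If $\gamma'$ is stochastically smaller than $\gamma$, then $\mathcal L(\rho,\gamma)\preceq\mathcal L(\rho,\gamma')$. In particular, the NRMI based on $\mathrm e^{-\tau v}\rho(v)$ becomes finer as $\tau\ge0$ increases.*

**Proof.** The function $\theta c(tx,ty)$ increases with $\theta$ and is nonincreasing in $t$, so Proposition 1 gives (i).

By gluing couplings and using compactness, there is a nested family $(\Xi^0_s)$ with the required laws, indexed by the positive rationals. Put $\Xi_t=\bigcap_{s<t}\Xi_s^0$. This process is left–continuous in $\mathcal K$, hence jointly measurable, and it has the required marginals by Lemma 2. This proves (ii).

The first claim in (iii) follows from (i). For the second, the NRMI in question is $\mathrm{PK}(\rho,\gamma_\tau)$ with $\gamma_\tau(\mathrm dt)\propto\mathrm e^{-\tau t}f(t)\,\mathrm dt$, and $\gamma_\tau$ decreases stochastically with $\tau$. ∎

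A stochastically increasing family of laws on a compact ordered metric space is the family of marginals of an increasing process (Kamae and Krengel (1978)). Hence, for any driftless subordinator with an attractive Lévy density, the jumps on $[0,\theta]$ conditioned to sum to $t$ can be realized as a fragmentation in $\theta$. We do not claim that its fragments evolve independently, as they do in the Aldous–Pitman process.

The next result shows that attractive densities form an intrinsic class.

**Theorem 2.** *Let $\rho$ be regular. Then $\mathcal L(\theta\rho,\gamma)$ is associated for every $\theta>0$ and every $\gamma$ if and only if $\rho$ is attractive.*

**Proof.** Let $\rho$ be attractive; we may take $\theta=1$. The proof of Proposition 1 gives (3.3) with $\mu=\mu'=\mu_N$. By Lemma 2, continuous increasing functions on $\mathcal K$ have nonnegative covariance under $\mathcal L(\rho\,|\,t)$.

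Let $\mathcal C\subseteq\mathcal K$ be nonempty, closed and increasing. The function

$$d(A)=\min_{B\in\mathcal C}\,\max_{x\in B}\,\mathrm{dist}(x,A)$$

is continuous, nonincreasing, and vanishes exactly on $\mathcal C$. The functions $(1-jd)_+$ converge to the indicator of $\mathcal C$, so the covariance inequality extends to closed increasing events. An increasing Borel family of break sets is approximated from within by compact families. The supersets of the members of a compact family form a closed increasing event, and the break sets among them stay in the original family. The inequality therefore holds for all increasing Borel events, and by integration over level sets for bounded increasing functions $F,G$.

For general $\gamma$, with $T\sim\gamma$,

$$\mathrm{Cov}(F,G)=\mathbb E\,\mathrm{Cov}(F,G\,|\,T)+\mathrm{Cov}\big(\mathbb E[F\,|\,T],\mathbb E[G\,|\,T]\big).$$

The last term is nonnegative because both conditional means are nonincreasing in $T$, by Corollary 1.

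Conversely, take $\gamma=\delta_t$. Let $I,J\subset(0,t)$ be disjoint closed intervals, with $I$ to the right of $J$. Let $E_I$ and $E_J$ be the increasing events that $t\Xi$ meets $I$ and $J$, respectively. By (3.4) and (3.5),

$$\mathbb P_\theta[E_I]=\theta\int_I\frac{c(x,t-x)}{x}\,\mathrm dx+o(\theta),$$

and likewise for $J$, while

$$\mathbb P_\theta[E_I\cap E_J]=\theta^2\int_I\int_J\frac{c(x,t-x)\,c(y,x-y)}{xy}\,\mathrm dy\,\mathrm dx+o(\theta^2).$$

Apply association, let $\theta\to0$, and shrink the intervals to points. This gives $c(y,x-y)\ge c(y,t-y)$ for $0<y<x<t$. With $t=x+y$ it reads $\kappa(x-y)\kappa(x+y)\ge\kappa(x)^2$. Since $\kappa$ is continuous, $\log\kappa$ is convex. ∎

For example, let $K_n$ be the number of distinct values among $n$ observations. The likelihood $\mathbb P[K_n\ge k\,|\,\Xi]$ is increasing in $\Xi$. Under any PK model with an attractive density, the posterior law of the break set given $K_n\ge k$ therefore refines the prior law.

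## 4. Consequences for NRMIs

### 4.1. Comparison with Gibbs–type priors

In this subsection $\rho$ need not be attractive. We assume that it is regular and that

$$\rho(v)=v^{-1-\sigma}g(v),\qquad\sigma\in[0,1),\tag{4.1}$$

with $g$ continuous and strictly positive on $[0,\infty)$. Let $a_-(t)$ and $a_+(t)$ be the minimum and the maximum of $g(x)g(y)/g(x+y)$ over $x,y\ge0$ with $x+y\le t$.

**Theorem 3.** *Let $\rho$ be regular and of the form (4.1).*

(i) *For every $t>0$,*
$$\mathcal G_\sigma(a_-(t),t)\preceq\mathcal L(\rho\,|\,t)\preceq\mathcal G_\sigma(a_+(t),t).$$
*The functions $a_-$ and $a_+$ coincide if and only if $g$ is exponential, that is, $\rho$ is a generalized gamma density.*

(ii) *Suppose that $g$ is locally Hölder on $[0,\infty)$ with some exponent $\beta\in(\sigma,1)$. For every $t$, there is a coupling of $\Xi\sim\mathcal L(\rho\,|\,t)$ and $\Xi'\sim\mathcal G_\sigma(g(0),t)$ in which the symmetric difference has a finite expected number of points.*

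(iii) *In (ii) one can require $\Xi\subseteq\Xi'$ if $g$ is log–convex, and $\Xi'\subseteq\Xi$ if $g$ is log–concave. In these cases $\Xi=\Xi'$ almost surely if and only if $g$ is exponential on $[0,t]$.*

**Proof.** For (4.1) we have

$$c(x,y)=\Big(\frac{xy}{x+y}\Big)^{-\sigma}\,\frac{g(x)g(y)}{g(x+y)},$$

and for $\rho_{\sigma,a}$ the last factor equals $a$. The bounds in (i) follow from Proposition 1. They coincide exactly when $g(x)g(y)=g(0)g(x+y)$ for all $x,y$, which is Cauchy's equation.

We next count the points that separate two nested break sets. Let $\rho_1,\rho_2$ satisfy the assumptions of (ii), with the same $\sigma$, $\beta$ and $g(0)$. Let $\Xi_1\subseteq\Xi_2$ have laws $\mathcal L(\rho_i\,|\,t)$, and put $m_i(x)=\rho_i(x)f_i(t-x)/f_i(t)$. We claim that $D=\#(\Xi_2\setminus\Xi_1)$ satisfies

$$\mathbb E D=\int_0^t\{m_2(x)-m_1(x)\}\,\mathrm dx<\infty.\tag{4.2}$$

The function $m_i$ is the mean density of the gap lengths of $t\Xi_i$. This holds for almost every $t$ by the Palm formula, and for every $t$ by conditioning on $T_1$ and using (2.1).

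Moreover, $f_i(t-x)=f_i(t)+O(x^\beta)$ as $x\to0$. For $\sigma>0$, the characteristic function of $T$ is bounded by $\exp(-C|\xi|^\sigma)$ for large $|\xi|$, so $f_i$ is smooth. For $\sigma=0$, the estimate follows from (2.1), because $\kappa_i=g_i$ is Hölder on $[0,t]$ and $f_i$ is bounded near $t$. Hence $m_2(x)-m_1(x)=O(x^{\beta-1-\sigma})$ at zero, and $m_2-m_1$ is integrable on $(0,t)$.

Put $\phi_u(x)=1-\mathrm e^{-ux}$. Each gap of $t\Xi_1$ is cut by $t\Xi_2$ into finitely many pieces $x_1,\dots,x_\ell$. The quantity $\sum_i\phi_u(x_i)-\phi_u(\sum_ix_i)$ lies in $[0,\ell-1]$ and tends to $\ell-1$ as $u\to\infty$. Let $D_u$ be its sum over all gaps. Then

$$0\le D_u\le D,\qquad D_u\to D,\qquad\mathbb ED_u=\int_0^t\phi_u\,(m_2-m_1).$$

Fatou's lemma and $D_u\le D$ give $\mathbb ED=\lim_u\mathbb ED_u$, which proves (4.2).

For (ii), let $L$ be a $\beta$–Hölder constant of $\log g$ on $[0,t]$. Define

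$$g_*(v)=g(0)\exp(-Mv^\beta),\qquad M(2-2^\beta)>2L.$$

The density $\rho_*(v)=v^{-1-\sigma}g_*(v)$ is attractive. For $x\le y$ one has $x^\beta+y^\beta-(x+y)^\beta\ge(2-2^\beta)x^\beta$. If also $x+y\le t$, then

$$\frac{g_*(x)g_*(y)}{g_*(x+y)}\le g(0)\,\mathrm e^{-2Lx^\beta}\le\min\Big\{g(0),\ \frac{g(x)g(y)}{g(x+y)}\Big\}.$$

By Proposition 1, $\mathcal L(\rho_*\,|\,t)$ precedes both $\mathcal L(\rho\,|\,t)$ and $\mathcal G_\sigma(g(0),t)$. Glue the two couplings along their common marginal, and apply (4.2) to each.

For (iii), log–convexity of $g$ gives $a_+(t)=g(0)$, and log–concavity gives $a_-(t)=g(0)$. The couplings of (i), together with (4.2), prove the first assertion. If $\Xi=\Xi'$ almost surely, (3.1) shows that the two functions $c$ agree for $x+y<t$, so $g$ is exponential on $[0,t]$. If $g$ is exponential on $[0,t]$, the two lattice laws (3.2) coincide. By Lemma 2 so do the laws of $\Xi$ and $\Xi'$, and (4.2) vanishes. ∎

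We may integrate these statements over $t$, choosing the couplings in (ii) and (iii) by von Neumann's measurable selection theorem. Every PK model with a density (4.1), and in particular the NRMI, thus lies between two Gibbs–type priors. Under the Hölder condition it is obtained from a Gibbs–type prior by finitely many mergers and splits.

As an example, consider a finite sum of independent generalized gamma measures with a common $\sigma$. Here $g$ is a sum of exponentials, hence log–convex, and mergers alone suffice. In particular, the generalized Dirichlet process of Lijoi, Mena and Prünster (2005) is a Dirichlet process with finitely many adjacent sticks merged.

### 4.2. Monotonicity of prediction

Put $\psi(u)=\int_0^\infty(1-\mathrm e^{-uv})\rho(v)\,\mathrm dv$ and $\tau_j(u)=\int_0^\infty v^{j}\mathrm e^{-uv}\rho(v)\,\mathrm dv$. Under the NRMI, a partition $\pi$ with block sizes $n_1,\dots,n_k$ has probability

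$$\frac1{\Gamma(n)}\int_0^\infty u^{n-1}\mathrm e^{-\psi(u)}\prod_{j=1}^k\tau_{n_j}(u)\,\mathrm du.\tag{4.3}$$

Let $U_\pi$ have a density proportional to the integrand. Given the data and $U_\pi=u$, the jumps at unobserved values form a Poisson process with intensity $\mathrm e^{-uv}\rho(v)$. For both facts see James, Lijoi and Prünster (2009).

**Theorem 4.** *Consider the NRMI based on an attractive $\rho$, and let $\pi'$ be a strict refinement of a partition $\pi$ of $n$ observations.*

(i) *The probability that the next observation is new is strictly larger given $\pi'$ than given $\pi$, unless the NRMI is a Dirichlet process.*

(ii) *The posterior law of the renormalized weights of the unobserved values is at least as fine, in the order $\preceq$, given $\pi'$ as given $\pi$.*

**Proof.** If $\kappa$ is exponential, the NRMI is a Dirichlet process and the law of $U_\pi$ depends only on $n$, so (ii) holds with equality. Suppose that $\kappa$ is not exponential. It suffices to treat the split of one block into parts of sizes $a$ and $b$.

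Fix $u>0$ and put $r_j=\tau_{j+1}(u)/\tau_j(u)$. We show that $r_j/j$ is strictly increasing, by a sign–change argument of the kind used by Karlin, Proschan and Barlow (1961). Let $\lambda=j/r_j$. There is $C>0$ such that

$$\Delta(v)=\kappa(v)\mathrm e^{-uv}-C\mathrm e^{-\lambda v}$$

is orthogonal to both $v^{j-1}$ and $v^j$. This function is not identically zero, so it changes sign at least twice. By log–convexity $\{\Delta<0\}$ is an interval, which must then be $(v_1,v_2)$ with $0<v_1<v_2<\infty$. Hence

$$0<\int_0^\infty v^{j-1}(v-v_1)(v-v_2)\Delta(v)\,\mathrm dv=\tau_{j+2}(u)-\frac{j+1}{\lambda}\,\tau_{j+1}(u),$$

which says that $r_{j+1}/(j+1)>r_j/j$. It follows that

$$\frac{\mathrm d}{\mathrm du}\log\frac{\tau_a(u)\tau_b(u)}{\tau_{a+b}(u)}=r_{a+b}-r_a-r_b>0.$$

The likelihood ratio of $U_{\pi'}$ to $U_\pi$ is therefore strictly increasing.

By (4.3), the probability of a new value is $n^{-1}\mathbb E[U_\pi\tau_1(U_\pi)]$. The function $u\tau_1(u)=\int_0^\infty\mathrm e^{-v}\kappa(v/u)\,\mathrm dv$ is strictly increasing, and (i) follows.

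The law in (ii) is $\mathcal L(\rho,\mathbb E\gamma_{U_\pi})$, with $\gamma_u$ as in the proof of Corollary 1. Since $\gamma_u$ decreases stochastically with $u$, Corollary 1(iii) gives the result. ∎

Corollary 1 orders the priors in $\theta$ only at a fixed total mass, and we make no general claim about the unconditioned NRMI as $\theta$ varies. We also leave open whether monotonicity in $\theta$ at fixed total mass persists when only $\rho$, rather than $v\rho(v)$, is log–convex.

## 5. Appendix: Proofs of Lemmas 1 and 2

The plan is to approximate the total mass by a lattice variable. The lattice version of (2.1) then upgrades weak convergence to local convergence.

**Proof of Lemma 1.** Fix $b>0$. Let $\bar\kappa$ be a nonincreasing integrable majorant of $\kappa$ on $(0,b]$, and put $B(\delta)=\int_0^\delta\bar\kappa$. Let $Y$ be the sum of the jumps not exceeding $b$. On $[0,b)$, the law of $T$ equals $\exp(-\int_b^\infty\rho)$ times the law of $Y$.

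For $h>0$ let $Y_h=\sum_{1\le j\le b/h}jh\,N_j$, where the $N_j$ are independent Poisson variables with means $h\rho(jh)$. The Laplace exponent of $Y_h$ is a Riemann sum for that of $Y$. Since $\sum_{jh\le\delta}h\kappa(jh)\le B(\delta)$, these sums converge, and $Y_h\to Y$ in distribution. Put $f_h(s)=h^{-1}\mathbb P[Y_h=s]$ at multiples $s$ of $h$. Differentiating the generating function gives

$$s f_h(s)=\mathbb E[\kappa(s-Y_h);\ Y_h<s],\qquad 0<s\le b.\tag{5.1}$$

We first bound $f_h$ uniformly in $h$. Splitting (5.1) at $Y_h=s-\delta$ yields

$$s f_h(s)\le\bar\kappa(\delta)+B(\delta)\max_{s-\delta\le r\le s}f_h(r).$$

Fix $a\in(0,b)$, and let $W$ be the maximum of $(s-a)f_h(s)$ over lattice points in $(a,b]$. Choose $\eta\le1/2$ with $B(\eta b)\le a/4$, and take $\delta=\eta(s-a)$. The maximum in the last display is then at most $2W/(s-a)$, and $\delta\bar\kappa(\delta)\le B(\eta b)$. Thus $aW\le B(\eta b)/\eta+aW/2$, that is,

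$$W\le\frac{2B(\eta b)}{a\eta}.\tag{5.2}$$

Let $\kappa_\delta$ be continuous on $(-\infty,b]$, zero on $(-\infty,\delta/2]$ and equal to $\kappa$ on $[\delta,b]$, with $0\le\kappa_\delta\uparrow\kappa$ on $(0,b]$ as $\delta\downarrow0$. Let $s_h\to s\in(0,b)$ be lattice points. By (5.1) and (5.2), for small $\delta$ and $h$,

$$0\le s_hf_h(s_h)-\mathbb E\kappa_\delta(s_h-Y_h)\le C\,B(\delta),$$

with $C$ locally uniform in $s$. Letting $h\to0$ and then $\delta\to0$, we find

$$f_h(s_h)\to f^*(s):=s^{-1}\,\mathbb E[\kappa(s-Y);\ Y<s],\tag{5.3}$$

and

$$0\le sf^*(s)-\mathbb E\kappa_\delta(s-Y)\le C\,B(\delta).\tag{5.4}$$

By (5.4), $f^*$ is continuous. By (5.2), (5.3) and bounded convergence, it is the density of $Y$ on $(0,b)$. It is strictly positive because $\mathbb P[Y<s]>0$, and $Y$ has no atom at zero because $\rho$ has infinite mass. Since $b$ is arbitrary, the first part of the lemma follows.

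Now replace $\rho$ by $\theta\rho$ with $\theta\le1$. The same $\eta$ can be used, and the right side of (5.2) gains a factor $\theta$. With $\kappa_\delta$, $B$ and $C$ still referring to $\rho$, (5.4) becomes

$$0\le\frac{sf^*_\theta(s)}{\theta}-\mathbb E\kappa_\delta(s-Y)\le\theta\,C\,B(\delta).$$

As $\theta\to0$, $Y\to0$ in probability and $\exp(-\theta\int_b^\infty\rho)\to1$. Hence $sf_\theta(s)/\theta\to\kappa(s)$ locally uniformly. ∎

**Proof of Lemma 2.** Take $b>t$ and $h=t/N$. By (5.1),

$$\frac{h\,\kappa(s-r)f_h(r)}{s f_h(s)},\qquad 0\le r<s,$$

are the transition probabilities of a decreasing chain $(T^h_j)$ on $\{0,h,\dots,t\}$. Start it at $t$ and absorb it at zero. Along any path the factors $f_h$ telescope, so the set of interior points visited, divided by $h$, has law $\mu_N$.

Fix $J$. By (5.3), $h^{-J}$ times the probability function of $(T^h_1,\dots,T^h_J)$ converges pointwise to the probability density $\prod_{j=1}^Jq(s_{j-1},s_j)$ on $t=s_0>s_1>\dots>s_J>0$. Scheffé's lemma gives convergence in distribution to $(T_1,\dots,T_J)$.

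Deleting the points between $0$ and the $J$th one changes the rescaled sets by at most $T^h_J/t$ and $T_J/t$ in the Hausdorff metric. Since $T_J\to0$ almost surely as $J\to\infty$, the first assertion follows. The function $q$ is continuous on $\{0<r<s\}$, so the same argument applied to starting points $t_n\to t$ proves the second. ∎
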